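# The Memory–Regret Tradeoff of Online Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Although the optimal regret of online logistic regression is well understood, the memory needed to attain it is not. With $d$ features, $T$ rounds and comparators of norm $B$, exponential weights has regret $O(d\log(BT))$ but keeps every example. Newton-type methods keep a compact state, but their regret bounds grow at least linearly with $B$. We determine the tradeoff between these extremes. For randomized learners that carry $M$ bits between rounds and face an oblivious adversary, the minimax expected regret is

$$\Theta\left(d\log(BT)+d\,\frac{\log B\,\log T}{\log M}\right).$$

This holds whenever $B\ge d\ge3$, $T\gtrsim(d\log B)^2$, and $M$ exceeds a fixed polynomial in $d\log(BT)$. Above that threshold, $\min\{B,T\}^{\Theta(1)}$ bits are therefore necessary and sufficient for the optimal rate, even in dimension three. For the upper bound, we project each exponential-weights update onto a log-linear term plus a small coreset, and we show that the net error of this step is negative enough to pay for the storage. The lower bound already holds on linearly separable data.

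## 1 Introduction

Logistic regression is a standard model for estimating conditional probabilities. Its online version is used when data arrive too quickly to be revisited, as in click-through-rate prediction (McMahan and Streeter, 2012). The learner assigns probabilities to $T$ labels, one at a time, and competes with the best linear predictor of norm at most $B$. Proper learners cannot achieve regret $\mathrm{poly}(B)\log T$ (Hazan et al., 2014).

Exponential weights avoids this obstacle by predicting with a mixture, and attains the optimal regret $O(d\log(BT))$ (Kakade and Ng, 2004; Foster et al., 2018; Shamir, 2020). However, its posterior is implicit: evaluating it requires all past losses. The faster implementation of Di Gennaro et al. (2026) shares this feature.

A second line of work summarizes the past by a quadratic function (Hazan et al., 2007; Jézéquel et al., 2020; Agarwal et al., 2022). These methods store $O(d^2)$ numbers, but their guarantees lose the logarithmic dependence on $B$. Jézéquel et al. (2020) left open whether their method can match exponential weights.

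Related problems suggest that a compact state might cost nothing. In online portfolio selection, the optimal regret was recently attained with memory independent of $T$ (arXiv:2612.38058). For finitely many experts, the memory–regret tradeoff is known up to polylogarithmic factors (Srinivas et al., 2022; Peng and Rubinstein, 2023), which is too coarse when the regret is itself logarithmic.

**Table 1.** Regret and storage for online logistic regression. The last two rows concern expected regret against an oblivious adversary, in the regime of Theorem 6.3.

| Algorithm | Regret | Stored between rounds |
|---|---|---|
| Hazan et al. (2007) | $O(de^B\log T)$ | $O(d^2)$ numbers |
| Jézéquel et al. (2020); Agarwal et al. (2022) | $O(dB\log(BT))$ | $O(d^2)$ numbers |
| Foster et al. (2018); Di Gennaro et al. (2026) | $O(d\log(BT))$ | all examples |
| Ours | $O\big(d\log(BT)+d\frac{\log B\log T}{\log M}\big)$ | $M$ bits |
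| Every learner (our lower bound) | $\Omega\big(d\log(BT)+d\frac{\log B\log T}{\log M}\big)$ | $M$ bits |

This leads to our question:

> *How much must a learner remember to achieve the optimal regret in online logistic regression, and what does it lose by remembering less?*

We answer both parts up to constant factors in the regret. Our starting point comes from reinforcement learning, where natural policy gradient also produces an implicit exponential-weights iterate. Lin et al. (2026) project this iterate onto an explicit log-linear class after every update, using a coreset, and they track the projection error as a separate term in the regret. We carry this plan over to the posterior of logistic regression. Their guarantee assumes that the class is expressive enough, and we cannot make such an assumption.

**Contribution 1.** In Section 3, we give a framework for exponential weights whose logits are a linear function plus a weighted coreset. The projection is randomized and unbiased at every comparator. Its error enters the regret together with a price for each stored example.

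**Contribution 2.** In Sections 4 and 5, we instantiate the framework with a potential that has a small learning rate at coarse scales and a constant one at fine scales. We prove that the error of each round is negative enough to cover the price of storage.

**Contribution 3.** In Section 6, we derive the upper bound and prove a matching lower bound. For example, if $d=3$ and $B=T$, the best regret with $\mathrm{polylog}(T)$ bits is $\Theta(\log^2T/\log\log T)$. In particular, no Newton-type method whose state is kept to polylogarithmic precision can match exponential weights.

## 2 Preliminaries

**Online Logistic Regression.** Let $\sigma(z)=1/(1+e^{-z})$, $\ell(z)=-\log\sigma(z)$ and $\mathcal W=\{w\in\mathbb R^d:\|w\|\le B\}$, where $B\ge1$. A sequence of $T\ge4$ examples with $\|x_t\|\le1$ and $y_t\in\{\pm1\}$ is fixed in advance. In round $t$, the learner sees $x_t$, outputs a distribution $\hat p_t$ on $\{\pm1\}$, and then sees $y_t$. Its loss is $\hat\ell_t=-\log\hat p_t(y_t)$. The loss of $w\in\mathcal W$ is $f_t(w)=\ell(y_t\langle w,x_t\rangle)$.

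**Definition 2.1 ($M$-Bit Learner).** An $M$-bit learner has a state $S_t\in\{0,1\}^M$, with $S_1$ fixed, and a random string $\omega$ independent of the data. The prediction $\hat p_t$ is a function of $(t,S_t,x_t,\omega)$, and $S_{t+1}$ is a function of $(t,S_t,x_t,y_t,\omega)$.

This is the usual finite-state model, in which computation within a round is not charged. Our algorithm uses $\omega$ only for one fresh coin per round.

**Learning Objective.** We define

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\hat\ell_t-\min_{u\in\mathcal W}\sum_{t=1}^Tf_t(u),\qquad \mathcal R_M=\inf_{M\text{-bit learners}}\ \sup_{\text{sequences}}\mathrm{Reg}.$$

Logarithms are natural. We write $\mathbb B_r(c)$ for the Euclidean ball of radius $r$ about $c$, and $V_r$ for its volume. For a random variable $X\ge0$ and any $\nu>0$, we write $\|X\|_\nu=(\mathbb EX^\nu)^{1/\nu}$, which is nondecreasing in $\nu$.

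## 3 A General Exponential-Weights Framework with Explicit Logits

Exponential weights is determined by the cumulative loss. Algorithm 1 replaces this loss by a function of the form

$$F(w)=\text{const}+\langle b,w\rangle+\sum_{i\in\mathcal C}\beta_i\,\ell(\langle\chi_i,w\rangle),\qquad\beta_i\ge0,\quad|\mathcal C|<N.\tag{1}$$

We call $\mathcal C$ the coreset. The two subroutines below may depend on $F$ only up to an additive constant, so the constant is never stored.

> **Algorithm 1: Exponential Weights with Explicit Logits**
>
> **Input:** capacity $N$. Set $F_1=0$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$ and output $\hat p_t=\texttt{PREDICT}(F_t,x_t)$.
> 2. Receive $y_t$ and let $(a_t,\rho_t)=\texttt{PROJECT}(F_t,x_t,y_t)$, where $a_t$ is a $1$-Lipschitz affine function and $\rho_t\in[1/T,1]$.
> 3. Draw $\xi_t\sim\mathrm{Bernoulli}(\rho_t)$ and set $g_t=a_t+(\xi_t/\rho_t)(f_t-a_t)$.
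> 4. Write $g_t$ in the form (1). Round $b,\beta,\chi$ coordinatewise toward zero to multiples of $\delta=1/(4dBT^2)$, obtaining $\bar g_t$. Set $F_{t+1}=F_t+\bar g_t$.
> 5. If $N$ coins have come up $1$ since the last restart, restart by setting $F_{t+1}=0$.

When $\xi_t=0$, the update is log-linear. When $\xi_t=1$, the example joins the coreset. Writing $\mathbb E_t$ for the expectation over $\xi_t$ given the past, we have $\mathbb E_tg_t=f_t$.

**Definition 3.1 (Potential).** Let $\mathcal F$ be the set of convex $2T^2$-Lipschitz functions on $\mathcal W$. A *potential with range $R$* is a monotone real-valued map $\Phi$ on continuous functions on $\mathcal W$ such that $\Phi(F+a)=\Phi(F)+a$ for constants $a$, and

$$\min F\le\Phi(F)\le\min F+R\qquad\text{for all }F\in\mathcal F.$$

The *error* of round $t$ is the part of the learner's loss that the projected update does not account for:

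$$\varepsilon_t=\hat\ell_t-\mathbb E_t\big[\Phi(F_t+g_t)-\Phi(F_t)\big].$$

The next result is our counterpart of the projected mirror descent bound of Lin et al. (2026). It is proved in Appendix A.

**Theorem 3.1.** *Algorithm 1 keeps $F_t\in\mathcal F$ and uses $O(Nd\log(dBT))$ bits. For every potential with range $R$,*

$$\mathrm{Reg}\le R+2+\mathbb E\sum_{t=1}^T\Big(\varepsilon_t+\frac RN\rho_t\Big).$$

Thus each stored example has price $R/N$, and we want a negative error that covers it. Paying for restarts with negative regret is an idea from portfolio selection (Luo et al., 2018; Zimmert et al., 2022). Subsampling the remainder of a Taylor expansion is familiar from large-scale Bayesian computation (Bardenet et al., 2017).

## 4 Instantiating the Potential: Two Learning Rates

With limited memory, we will need a learning rate of about $\log M/\log T$ whenever the logit of the current example is uncertain. Using this rate at all scales would give regret of order $d\log(BT)\log T/\log M$, which is too large when $B\ll T$. We therefore use it only above a radius $r$.

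### 4.1 The Potential and Its Increments

Fix $\alpha=2^{-12}$, $\eta\in(0,\alpha]$ and $r\in(0,1]$, and let $\theta=\eta/\alpha$. Define

$$Z_F(c)=\frac1{V_r}\int_{\mathcal W\cap\mathbb B_r(c)}e^{-\alpha F(w)}\,dw,\qquad\Phi(F)=-\frac1\eta\log\Big(\frac1{V_{B+r}}\int_{\mathbb R^d}Z_F(c)^\theta\,dc\Big).$$

The function $\log Z_F$ is a local entropy in the sense of Baldassi et al. (2015). The associated posterior is the density on pairs

$$q_F(c,w)\propto Z_F(c)^{\theta-1}e^{-\alpha F(w)},\qquad\|c\|<B+r,\quad w\in\mathcal W\cap\mathbb B_r(c).$$

Under $q_F$, the *center* $c$ has density proportional to $Z_F^\theta$. Given $c$, the parameter $w$ follows exponential weights with rate $\alpha$ near $c$.

**Lemma 4.1 (Range and Increments).** *The map $\Phi$ is a potential with range*

$$R=1+\frac d\alpha\log(4T^2)+\frac d\eta\log\frac{4B}r.\tag{2}$$

*For continuous $F,g$ and $(c,w)\sim q_F$,*

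$$\Phi(F+g)-\Phi(F)\ge-\tfrac1\alpha\log\mathbb Ee^{-\alpha g(w)}.\tag{3}$$

*If $g(w)\ge\underline g(c)$ almost surely, then also*

$$\Phi(F+g)-\Phi(F)\ge-\tfrac1\eta\log\mathbb Ee^{-\eta\underline g(c)}.\tag{4}$$

### 4.2 Controlling the Logits

The law of $w$ need not be log-concave. Nevertheless, the variance of a logit under $q_F$ controls that logit at every parameter.

**Lemma 4.2 (Logit Transfer).** *Let $F\in\mathcal F$ and $x\ne0$. Let $m$ and $v$ be the mean and standard deviation of $z=\langle w,x\rangle$ under $q_F$. Then*

$$|\langle u,x\rangle-m|\le32v\,\big(R+F(u)-\min F\big)\qquad\text{for all }u\in\mathcal W.$$

*Moreover, $\mathbb Ee^{|z-m|/(Kv)}\le2$ for every $K\ge256R$.*

Both lemmas are proved in Appendix B.

## 5 Instantiating the Projection: Narrow and Wide Rounds

The only free parameter is $\eta\in[\alpha/\log T,\alpha]$. We set

$$K=\frac{C_0d\log(dBT)}\eta,\quad v_0=2^{-9}K^{-3},\quad r=2^{-25}v_0^2,\quad\lambda=r^3T^{-\eta},\quad N=\lceil R/\lambda\rceil.\tag{5}$$

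Since $\log(1/r)=O(\log C_0+\log(dBT))$, equation (2) gives $R=O\big((1+\log C_0)\,d\log(dBT)/\eta\big)$. We can therefore fix an absolute constant $C_0\ge1$ for which $K\ge256R$.

> **Algorithm 2: $\texttt{PREDICT}$ and $\texttt{PROJECT}$**
>
> Let $m$ and $v$ be the mean and standard deviation of $\langle w,x\rangle$ under $q_F$. If $m<0$, negate $x$ and exchange the names of the labels. This leaves the loss function unchanged and makes $m\ge0$.
>
> **Narrow round** ($v\le v_0$):
> - Predict $\hat p(+1)=\sigma(m-v^2/32)$.
> - Return the tangent $a(w)=\ell(ym)+y\ell'(ym)(\langle w,x\rangle-m)$ and $\rho=\max\{K^4\sigma(-m)v^2,\,1/T\}$.
>
> **Wide round** ($v>v_0$):
> - Let $A=\max\{\|\sigma(-\langle c,x\rangle)\|_\eta,\,1/T\}$ and predict $\hat p(-1)=e^{2r}A$.
> - Return $a=0$, with $\rho=1$ if $y=-1$ and $\rho=\min\{1,T^\eta A/r^2\}$ if $y=+1$.

The logistic loss is mixable at rate $1$ (Vovk, 1998; Foster et al., 2018), so our smaller rates leave slack in Jensen's inequality. The following lemma shows that the slack survives the projection and is proportional to the storage probability.

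**Lemma 5.1 (The Error Pays for Storage).** *Under (5), Algorithm 2 is well defined. For every $F_t\in\mathcal F$ and every example $(x_t,y_t)$,*

$$\varepsilon_t\le\frac3T-\lambda\rho_t.$$

The proof is in Appendix C. The factor $T^{-\eta}$ in $\lambda$ is the source of the tradeoff. The indicator of a set of centers with mass below $T^{-\eta}$ has $\|\cdot\|_\eta$ below $1/T$, so the learner can ignore an example that excludes only such a set. Excluding a heavier set raises the potential enough to pay for one coreset entry.

## 6 Memory–Regret Analysis

### 6.1 Upper Bound

**Theorem 6.1.** *For every $\eta\in[\alpha/\log T,\alpha]$, Algorithm 1 with Algorithm 2 and the parameters (5) uses $O(K^{20}T^\eta)$ bits and satisfies*

$$\mathrm{Reg}\le R+5=O\Big(d\log T+\frac d\eta\log(BK)\Big).$$

*Proof.* Since $R/N\le\lambda$, Lemma 5.1 bounds each summand in Theorem 3.1 by $3/T$. The order of $R$ follows from (2) and $r=2^{-43}K^{-6}$. Finally, $N=O(K^{19}T^\eta)$ and $d\log(dBT)\le K$. ∎

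### 6.2 Lower Bound

**Theorem 6.2.** *Let $d\ge3$ and $k=\lfloor d/3\rfloor$. Let $M,L\ge1$ be integers with $kL\le T$ and $B\ge2\sqrt d\,(12M)^{2L}\log T$. There is a distribution over sequences such that every sequence admits some $u\in\mathcal W$ with total loss at most $1$, while every $M$-bit learner has expected total loss at least*

$$\frac{kL}{16}\log\Big\lfloor\frac T{kL}\Big\rfloor.$$

*Proof Sketch.* Each example asks whether an unknown point lies in one of $12M$ caps around a circle. In a phase of $n$ rounds, the adversary repeatedly shows negative examples from a random half of the caps. At a random time, it shows a positive example from the other half.

A learner with $M$ bits cannot reliably tell the two halves apart. It must either hedge in many rounds or be surprised once, and both options cost $\Omega(\log n)$. The next phase repeats the construction inside the positive cap, at a scale smaller by a factor $(12M)^2$. Each block of three coordinates supports $L$ phases. Appendix D contains the full proof. ∎

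**Comparison to Munteanu et al. (2018).** These authors combined points on a circle with the indexing problem to show that multiplicative approximation of the logistic objective needs nearly linear space. We borrow this device. One use of it does not separate regret rates, since one surprise costs only $O(\log T)$. The separation comes from hiding the time of the surprise and nesting the construction.

**Comparison to Di Gennaro et al. (2026).** On data separable with margin $\gamma$, they show that exponential weights with a sufficiently wide prior has total loss $O(d\log(2/\gamma))$, independently of $T$. For $d=3$ and $L=1$, our sequences have margin at least $(12M)^{-2}/2$, yet they force loss $\frac1{16}\log T$. A horizon-free guarantee of this kind therefore requires $\Omega(\gamma^{-1/2})$ bits.

### 6.3 Putting Everything Together

**Theorem 6.3.** *There is an absolute constant $C$ with the following property. If $B\ge d\ge3$, $T\ge C(d\log B)^2$ and $M\ge M_0:=\lceil(d\log(BT))^C\rceil$, then, up to absolute constants,*

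$$\mathcal R_M=\Theta\Big(d\log(BT)+d\,\frac{\log B\,\log T}{\log M}\Big).$$

The proof is in Appendix E. The ratio $\log B\log T/\log(BT)$ is within a factor two of $\log\min\{B,T\}$, and $\mathcal R_M$ is nonincreasing in $M$. This gives the memory needed for the optimal rate.

**Corollary 6.1.** *Let $d,B,T$ be as in Theorem 6.3, and let $a\ge1$. Regret at most $a\,d\log(BT)$ requires $\max\{M,M_0\}\ge\min\{B,T\}^{\Omega(1/a)}$. Conversely, any $M\ge\max\{M_0,\min\{B,T\}^{1/a}\}$ suffices for regret $O(a\,d\log(BT))$.*

**Comparison to Jézéquel et al. (2020) and Agarwal et al. (2022).** If $B$ is polynomial in $d\log T$, Theorem 6.3 gives the optimal regret $O(d\log T)$ with $\mathrm{poly}(d\log T)$ bits. This removes the factor $B$ from their bounds entirely, although their methods are much cheaper to run. If $B$ is a fixed power of $T$ and $d$ is fixed, no learner with that much memory attains the optimal rate.

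## 7 Conclusion

We characterized the regret of memory-bounded online logistic regression up to constant factors, once the memory exceeds a polynomial in $d\log(BT)$. Projecting exponential weights onto explicit logits is optimal at every such memory budget, and the remaining cost of forgetting is unavoidable.

Our upper bound is in expectation for sequences fixed in advance, and we do not know whether deterministic learners obey the same tradeoff. The algorithm evaluates integrals under $q_F$, and we make no claim about its running time or its workspace within a round. The exponent in $M_0$ is large and has not been optimized. The multiclass problem is another direction for future work.

## A Analysis of the Framework (Proof of Theorem 3.1)

**Rounding and Memory.** Up to a constant, $g_t(w)=\langle b,w\rangle+\beta\ell(\langle\chi,w\rangle)$ with $\|b\|\le T$, $\beta=\xi_t/\rho_t\in[0,T]$ and $\chi=y_tx_t$. Rounding toward zero preserves these bounds and $\|\chi\|\le1$. Hence $\bar g_t$ is convex and $2T$-Lipschitz, and every sum of at most $T$ such functions lies in $\mathcal F$. Since $\ell$ is $1$-Lipschitz and at most $2B$ on $[-B,B]$,

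$$\sup_{\mathcal W}|\bar g_t-g_t|\le\sqrt dB\delta+2B\delta+T\sqrt dB\delta\le1/T.\tag{6}$$

The state consists of a counter and $O(Nd)$ multiples of $\delta$, each at most $T^2$ in absolute value. This proves the memory bound.

**Regret.** Fix $u\in\mathcal W$. The restarts divide the rounds into at most $1+\sum_t\xi_t/N$ epochs. For an epoch $I$,

$$\sum_{t\in I}\big[\Phi(F_t+\bar g_t)-\Phi(F_t)\big]=\Phi\Big(\sum_{t\in I}\bar g_t\Big)-\Phi(0)\le\sum_{t\in I}\bar g_t(u)+R.$$

The sum telescopes, and the inequality uses both sides of the range condition.

A potential is monotone and commutes with constants, so it is $1$-Lipschitz in the supremum norm. Summing over epochs and applying (6) on both sides gives

$$\sum_t\big[\Phi(F_t+g_t)-\Phi(F_t)\big]\le\sum_tg_t(u)+2+R+\frac RN\sum_t\xi_t.$$

Now take expectations, using $\mathbb E_tg_t(u)=f_t(u)$, $\mathbb E_t\xi_t=\rho_t$ and the definition of $\varepsilon_t$. ∎

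## B Analysis of the Potential

### B.1 Range and Increments (Proof of Lemma 4.1)

Monotonicity and the behavior under constants are immediate. Since $Z_F\le e^{-\alpha\min F}$ and $Z_F$ vanishes outside $\mathbb B_{B+r}(0)$, we have $\Phi(F)\ge\min F$.

Let $u$ minimize $F\in\mathcal F$, and put $\epsilon=r/(2T^2)$. The set $(1-\frac\epsilon{2B})u+\frac\epsilon{2B}\mathcal W$ is a ball of radius $\epsilon/2$ inside $\mathcal W\cap\mathbb B_\epsilon(u)$. On it, $F\le F(u)+1$. Hence every $c\in\mathbb B_{r/2}(u)$ satisfies

$$Z_F(c)\ge(4T^2)^{-d}e^{-\alpha(F(u)+1)}.$$

Integrating over these centers and using $V_{r/2}/V_{B+r}\ge(r/4B)^d$ gives $\Phi(F)\le F(u)+R$.

Finally, $Z_{F+g}(c)=Z_F(c)\,\mathbb E[e^{-\alpha g(w)}\mid c]$, so

$$\Phi(F+g)-\Phi(F)=-\frac1\eta\log\mathbb E\Big[\big(\mathbb E[e^{-\alpha g(w)}\mid c]\big)^\theta\Big].\tag{7}$$

Jensen's inequality for the concave map $s\mapsto s^\theta$ gives (3). Bounding the inner expectation by $e^{-\alpha\underline g(c)}$ gives (4). ∎

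### B.2 Logit Transfer (Proof of Lemma 4.2)

Shift $F$ so that $\min F=0$. Note that $R\ge d/\eta$, and that $v>0$ because $w$ has a density.

**Contracting Toward a Comparator.** Fix $u\in\mathcal W$. Let $s=1/(8(R+F(u)))$ and $\tau(w)=(1-s)w+su$. The map $(c,w)\mapsto(\tau c,\tau w)$ sends the domain of $q_F$ into itself. The pair $(\tau^{-1}c,\tau^{-1}w)$ has density $q'(c,w)=(1-s)^{2d}q_F(\tau c,\tau w)$. Therefore,

$$D_{\rm KL}(q_F\|q')=-2d\log(1-s)+\alpha\,\mathbb E[F(\tau w)-F(w)]+(1-\theta)\,\mathbb E\log\frac{Z_F(\tau c)}{Z_F(c)}.$$

Convexity and $F\ge0$ give $F(\tau w)-F(w)\le sF(u)$. For the last term,

$$\mathbb E\log\frac{Z_F(\tau c)}{Z_F(c)}\le\frac1\theta\log\frac{\int Z_F(\tau c)^\theta\,dc}{\int Z_F(c)^\theta\,dc}=-\frac d\theta\log(1-s).$$

The inequality is Jensen's, using that $c$ has density proportional to $Z_F^\theta$. The equality is a change of variables. Since $-\log(1-s)\le2s$ and $4d/\theta=4\alpha d/\eta\le R$,

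$$D_{\rm KL}(q_F\|q')\le s\big(4d/\theta+\alpha F(u)\big)\le1/8.$$

By Pinsker's inequality and the invertibility of $\tau$, the laws of $w$ and $\tau w$ are within $1/4$ in total variation.

The variable $\langle\tau w,x\rangle$ has mean $m'=(1-s)m+s\langle u,x\rangle$ and standard deviation at most $v$. Chebyshev's inequality now gives

$$\Pr(|z-m|\le2v)\ge\tfrac34,\qquad\Pr(|z-m'|\le2v)\ge\tfrac34-\tfrac14.$$

These two events intersect. Hence $s|\langle u,x\rangle-m|=|m'-m|\le4v$, which is the first claim.

**Exponential Moment.** We have

$$\mathbb Ee^{\eta F(w)/2}\le\mathbb E\Big[\big(\mathbb E[e^{\alpha F(w)/2}\mid c]\big)^\theta\Big]=e^{\eta(\Phi(F)-\Phi(F/2))}\le e^{\eta R}.$$

The three steps use Jensen's inequality, identity (7) with $g=-F/2$, and the range condition. Since $4\eta R\ge1$, Jensen's inequality also gives $\mathbb Ee^{F(w)/(8R)}\le e^{1/4}$. The first claim with $u=w$ yields $|z-m|/(Kv)\le\frac18+\frac{F(w)}{8R}$. Thus $\mathbb Ee^{|z-m|/(Kv)}\le e^{3/8}\le2$. ∎

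## C Analysis of the Projection (Proof of Lemma 5.1)

We drop the index $t$ and assume $m\ge0$. Write $z=\langle w,x\rangle$ and $\Delta=\mathbb E_\xi[\Phi(F+g)-\Phi(F)]$. We must show that

$$\Delta-\hat\ell\ge\lambda\rho-3/T.\tag{8}$$

If $x=0$, then $\Delta=\hat\ell=\log2$ and $\rho=1/T$, so (8) holds. Assume from now on that $x\ne0$.

### C.1 Narrow Rounds

Let $U=z-m$, $\mu=\sigma(-m)\le1/2$ and $h=v^2/32$. We have $\rho\le1$ because $K^4v_0^2\le1$.

**Moments.** Since $Kv\le1/6$, every integer $j\ge1$ satisfies $|U|^je^{3|U|}\le j!\,(2Kv)^je^{|U|/(Kv)}$. Lemma 4.2 and $v\le v_0$ give

$$\mathbb E|U|^3e^{3|U|}\le96K^3v^3\le v^2/4,\qquad\mathbb EU^4e^{3|U|}\le768K^4v^4.\tag{9}$$

Using $e^s\le1+se^s$ and $e^{-2s}\ge1-2s$, we deduce

$$\mathbb EU^2e^{|U|}\le2v^2,\qquad\mathbb EU^2e^{-2|U|}\ge v^2/2.\tag{10}$$

Taylor's theorem and $\mathbb EU=0$ then imply

$$\mathbb Ee^{sU}\le1+s^2v^2\qquad\text{for }|s|\le1.\tag{11}$$

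**The Label $y=-1$.** By convexity, $g\ge a=\ell(-m)+\sigma(m)U$. Equations (3) and (11) give $\Delta\ge\ell(-m)-\alpha v^2$. The learner's loss is

$$\hat\ell=\ell(-m+h)\le\ell(-m)-h\,\sigma(m-h)\le\ell(-m)-v^2/128,$$

where we used convexity and $\sigma(m-h)\ge\sigma(-1)\ge1/4$. Hence $\Delta-\hat\ell\ge v^2/256\ge\mu v^2/128$.

**The Label $y=+1$.** Now $g=\ell(m)-\mu U+(\xi/\rho)D$, where $D=\ell(z)-\ell(m)+\mu U$. Since $\ell''(m)\in[\mu/2,\mu]$ and $\log\ell''$ is $1$-Lipschitz,

$$\tfrac\mu4U^2e^{-|U|}\le D\le\tfrac\mu2U^2e^{|U|}.$$

Averaging over both $\xi$ and $w$,

$$\begin{aligned}\mathbb Ee^{-\alpha(g-\ell(m))}&\le\mathbb E\Big[e^{\alpha\mu U}\Big(1-\alpha D+\frac{\alpha^2D^2}{2\rho}\Big)\Big]\\&\le1+\alpha^2\mu^2v^2-\frac{\alpha\mu v^2}8+\frac{96\alpha^2\mu^2K^4v^4}\rho\\&\le1-\alpha\mu v^2\Big(\frac18-97\alpha\Big)\le1-\frac3{32}\alpha\mu v^2.\end{aligned}$$

The first line applies $e^{-s}\le1-s+s^2/2$ for $s\ge0$. The second uses $e^{-|U|}\le e^{\alpha\mu U}\le e^{|U|}$ together with (9)–(11). The third uses $\rho\ge K^4\mu v^2$ and $\alpha=2^{-12}$.

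By (3) and Jensen's inequality over $\xi$, we get $\Delta\ge\ell(m)+3\mu v^2/32$. On the other hand,

$$\hat\ell=\ell(m-h)\le\ell(m)+he^h\mu\le\ell(m)+\mu v^2/16.$$

Thus $\Delta-\hat\ell\ge\mu v^2/128$ for both labels. Since $\lambda\le v_0^2\le1/(128K^4)$, we have $\lambda\rho\le\mu v^2/128+1/T$, and (8) follows.

### C.2 Wide Rounds

Let $\zeta=\langle c,x\rangle$ and $X=\sigma(-\zeta)$. We have $|\zeta-z|\le r$. Since $\log\sigma$ is $1$-Lipschitz,

$$e^{-r}X\le\sigma(-z)\le e^rX.\tag{12}$$

We first show that the slack in Jensen's inequality survives truncation.

**Lemma C.1.** *If $b>0$ and $\Pr(X>b)\le1/16$, then $Y=\min\{X,b\}$ satisfies $\mathbb EY\ge(1+16r)\|Y\|_\eta$.*

*Proof.* By Lemma F.1, $Z_F$ is log-concave. Hence so are the densities of $c$ and $\zeta$. The standard deviation of $\zeta$ is at least $v-r\ge v_0/2$, and $\mathbb E\zeta\ge-r$. By Lemma F.2, its density is at most $2/v_0$, and

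$$\Pr(\zeta\ge0)\ge1/e-2r/v_0\ge1/4.$$

Let $s=v_0/128$ and $t_0=\log\|Y\|_{1/2}$. For $\zeta\ge0$, the derivative of $\log\sigma(-\zeta)$ is at most $-1/2$. The event $\{\zeta\ge0,\ |\log X-t_0|<s\}$ therefore confines $\zeta$ to an interval of length at most $4s$, and it has probability at most $1/16$. Consequently,

$$\Pr(|\log Y-t_0|\ge s)\ge\tfrac14-\tfrac1{16}-\tfrac1{16}=\tfrac18.$$

On this last event, $|\sqrt Y-\mathbb E\sqrt Y|\ge(1-e^{-s/2})\,\mathbb E\sqrt Y\ge(s/4)\,\mathbb E\sqrt Y$. Hence

$$\mathbb EY=\|Y\|_{1/2}+\mathrm{Var}\sqrt Y\ge(1+s^2/128)\|Y\|_{1/2}.$$

Finally, $s^2/128=16r$ and $\eta\le1/2$. ∎

Taking $b=1$ gives $e^{2r}\|X\|_\eta\le\mathbb EX<1$. Also $e^{2r}/T<1$. The prediction is therefore a valid distribution, and $\rho\ge1/T$ holds because $A\ge1/T$.

**The Label $y=-1$.** Here $\rho=1$, and (12) gives $g=-\log\sigma(-z)\ge-\log X-r$. By (4),

$$\Delta\ge-\log\|X\|_\eta-r\ge-\log A-r=\hat\ell+r\ge\hat\ell+\lambda.$$

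**The Label $y=+1$ with $A=1/T$.** Since $g\ge0$, we have $\Delta\ge0$. Moreover, $\hat\ell=-\log(1-e^{2r}/T)\le2/T$ and $\lambda\rho\le rA\le1/T$. This gives (8).

**The Label $y=+1$ with $A=\|X\|_\eta>1/T$.** Let $\Gamma=2T^\eta/(\eta r)$ and $Y=\min\{X,\Gamma A\}$. We claim that

$$\mathbb EY\ge(1+16r)(1-r)A.\tag{13}$$

If $\Pr(X>\Gamma A)\ge2/\Gamma$, then $\mathbb EY\ge2A$ and the claim holds. Otherwise, $X\le1$ and $T^{-\eta}<A^\eta$ give

$$\mathbb EY^\eta\ge A^\eta-2/\Gamma\ge(1-\eta r)A^\eta.$$

Bernoulli's inequality yields $\|Y\|_\eta\ge(1-r)A$. Since $2/\Gamma\le1/16$, Lemma C.1 applies and proves (13).

Now put $Y'=e^{-r}Y$ and $\nu=\eta/\rho$. If $\xi=0$, then $g=0$. If $\xi=1$, then (12) gives $g=\ell(z)/\rho\ge-\rho^{-1}\log(1-Y')$. By (4),

$$\Delta\ge-\frac\rho\eta\log\mathbb E(1-Y')^{\eta/\rho}=-\log\|1-Y'\|_\nu.$$

We next show that

$$\|1-Y'\|_\nu\le1-(1-r)\,\mathbb EY'.\tag{14}$$

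For $\nu\le1$, this follows from $\|\cdot\|_\nu\le\|\cdot\|_1$. For $\nu>1$, we have $\rho<1$, so $\rho=T^\eta A/r^2$ and $\nu Y'\le\eta\Gamma A/\rho=2r$. Then

$$\mathbb E(1-Y')^\nu\le\mathbb Ee^{-\nu Y'}\le1-(1-r)\nu\,\mathbb EY'\le\big(1-(1-r)\,\mathbb EY'\big)^\nu.$$

The middle step uses $e^{-s}\le1-s+s^2/2$, and the last is Bernoulli's inequality. This proves (14).

By (13), $(1-r)\,\mathbb EY'\ge(1-r)^3(1+16r)A\ge(e^{2r}+r)A$. The map $s\mapsto-\log(1-s)$ has slope at least one on $[0,1)$, so

$$\Delta\ge-\log(1-e^{2r}A)+rA\ge\hat\ell+\lambda\rho.$$

This completes the proof of Lemma 5.1. ∎

## D Proof of the Lower Bound

### D.1 Nested Caps

Fix an integer $Q\ge4$. Put $\kappa=Q^{-2}$ and $e_j=(\cos(2\pi j/Q),\sin(2\pi j/Q))$ for $j\in[Q]$. For a string $J\in[Q]^L$, define

$$c_l=\sum_{i<l}\kappa^{i-1}e_{J_i},\qquad u(J)=(c_{L+1},1),\qquad x(l,j)=\tfrac12\big(e_j,\ -\langle e_j,c_l\rangle-\kappa^{l-1}(1-4\kappa)\big).$$

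The *query* $x(l,j)\in\mathbb R^3$ depends on $J$ only through $J_1,\dots,J_{l-1}$. Its *correct label* is $+1$ if $j=J_l$ and $-1$ otherwise.

**Lemma D.1.** *We have $\|u(J)\|\le2$ and $\|x(l,j)\|\le1$. If $y$ is the correct label, then $y\langle u(J),x(l,j)\rangle\ge Q^{-2L}$.*

*Proof.* The norm bounds follow from $\sum_{i\ge0}\kappa^i\le16/15$. Moreover,

$$2\langle u(J),x(l,j)\rangle=\kappa^{l-1}\big(\langle e_j,e_{J_l}\rangle-1+4\kappa+\epsilon\big),\qquad|\epsilon|\le\frac\kappa{1-\kappa}\le2\kappa,$$

where $\epsilon$ collects the levels after $l$. If $j=J_l$, the bracket is at least $2\kappa$. Otherwise, $\langle e_j,e_{J_l}\rangle\le\cos(2\pi/Q)\le1-8\kappa$, and the bracket is at most $-2\kappa$. ∎

We place one copy of this construction in each of $k=\lfloor d/3\rfloor$ disjoint blocks of coordinates. The adversary handles the blocks in turn. Within a block, it runs phases $l=1,\dots,L$, and phase $l$ chooses $J_l$ and shows correctly labeled queries of level $l$. Any remaining rounds repeat the last example.

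The comparator concatenates the $k$ vectors $u(J)$, pads with zeros, and multiplies by $B/(2\sqrt k)$. It lies in $\mathcal W$. If

$$B\ge2\sqrt d\,Q^{2L}\log T,\tag{15}$$

then its margin on every example is at least $\log T$, so its total loss is at most $1$.

### D.2 Proof of Theorem 6.2

Take $Q=12M$, so that (15) holds, and identify $[Q]$ with $[6M]\times\{0,1\}$. Each phase lasts $n=\lfloor T/(kL)\rfloor$ rounds. The claim is trivial if $n=1$, so assume $n\ge2$.

**One Phase.** Draw $b\in\{0,1\}^{6M}$, indices $i_1,\dots,i_n\in[6M]$ and a time $\tau\in[n]$, all uniformly and independently. Set $J_l=(i_\tau,1-b_{i_\tau})$. In round $s<\tau$ of the phase, show query $(i_s,b_{i_s})$ with label $-1$. In rounds $s\ge\tau$, show query $J_l$ with label $+1$. All these labels are correct, and the sequence does not depend on the learner.

Condition on $\omega$ and on all earlier phases. Let $S^s$ be the state that the learner would reach after seeing the negative examples $(i_1,b_{i_1}),\dots,(i_{s-1},b_{i_{s-1}})$ in this phase. It is the actual state in round $s$ whenever $\tau\ge s$. The pair $(S^s,b)$ is independent of $(i_s,\tau)$.

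Say that a query is *flagged* if the learner, in round $s$ and state $S^s$, would give the label $+1$ probability more than $n^{-1/2}$. Define

$$P_s^-=\Pr\big((i_s,b_{i_s})\text{ is flagged}\big),\qquad P_s^+=\Pr\big((i_s,1-b_{i_s})\text{ is not flagged}\big).$$

**The Learner Cannot Recognize Old Queries.** We use the standard information bound for indexing. Given $S^s$ and $i$, draw a fair bit $a$. Guess $b_i=1-a$ if $(i,a)$ is flagged, and $b_i=a$ otherwise. The error probability, averaged over $i$, is $\bar P=(P_s^-+P_s^+)/2$. With information measured in bits and $h_2$ denoting the binary entropy,

$$M\ge I(b;S^s)\ge\sum_{i=1}^{6M}I(b_i;S^s)\ge6M\big(1-h_2(\bar P)\big).$$

The second inequality uses the independence of the bits. The third uses Fano's inequality and the concavity of $h_2$. Thus $h_2(\bar P)\ge5/6>h_2(1/4)$, which implies $P_s^-+P_s^+\ge1/2$.

**The Loss of a Phase.** A flagged negative example costs at least $n^{-1/2}\ge(\log n)/(2n)$. An unflagged positive example costs at least $\frac12\log n$. Considering the events $\tau>s$ and $\tau=s$, the expected loss of the phase is at least

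$$\sum_{s=1}^n\Big(\frac{n-s}nP_s^-+P_s^+\Big)\frac{\log n}{2n}\ge\frac{\log n}{4n}\sum_{s=1}^n\frac{n-s}n=\frac{(n-1)\log n}{8n}\ge\frac{\log n}{16}.$$

Summing over the $kL$ phases proves the theorem. ∎

## E Proof of Theorem 6.3

**Upper Bound.** Choose $\eta=\min\{\alpha,\log M/(2\log T)\}$, which is at least $\alpha/\log T$. Since $d\le B$, we have $K=O((d\log(BT))^2)$. Also $T^\eta\le\sqrt M$. For $C$ large enough, the algorithm of Theorem 6.1 therefore fits in $M$ bits, and $K\le M$. Moreover,

$$\frac d\eta\log(BK)\le\frac d\alpha\log(BK)+2d\log T\,\frac{\log B+\log K}{\log M}=O\Big(d\log(BT)+d\,\frac{\log B\log T}{\log M}\Big).$$

For the converse, the worst-case regret is at least the average regret under any distribution over sequences. We bound three terms separately. The first two hold without a memory limit and are of a known type (Foster et al., 2018; Shamir, 2020). We include short proofs for our parameter range.

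**The Term $d\log T$.** Draw independent $\vartheta_1,\dots,\vartheta_d$ uniformly from $[1/3,2/3]$. Show the $i$-th coordinate vector $n=\lfloor T/d\rfloor$ times, with independent labels equal to $+1$ with probability $\vartheta_i$. Fill the remaining rounds with $x=0$ and fair labels. The comparator $u_i=\sigma^{-1}(\vartheta_i)$ lies in $\mathcal W$.

The learner's expected loss is at least the entropy of the labels. The comparator's expected loss is their conditional entropy given $\vartheta$. The empirical frequency estimates $\vartheta_i$ with mean squared error at most $1/(4n)$, and Gaussians maximize entropy for a given variance. Hence

$$\mathcal R_M\ge I(\vartheta;y_{1:T})\ge d\Big(\log\frac13-\frac12\log\frac{2\pi e}{4n}\Big)\ge\frac d2\log\frac n{39}.$$

Since $d\le\sqrt T$ and $T\ge C$, this gives $\mathcal R_M=\Omega(d\log T)$ and $\mathcal R_M\ge1$. The latter lets us absorb the comparator's loss of at most $1$ below.

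**The Term $d\log B$.** If $B\le T^2$, the previous bound suffices. Otherwise, use Appendix D.1 with $Q=4$ and $L=\lfloor\log B/(2\log16)\rfloor\ge1$. Then $kL\le T$, and (15) holds because $16^L\le\sqrt B$ and $2\sqrt d\log T\le T\le\sqrt B$.

Each phase draws $J_l$ uniformly from $\{1,2\}$ and shows the single query $x(l,1)$. Its label is a fair coin given everything the learner has seen. Hence $\mathcal R_M+1\ge kL\log2=\Omega(d\log B)$.

**The Memory Term.** If $B\le M^8$, this term is $O(d\log T)$ and is already covered. Otherwise, let $L=\lfloor\log B/(8\log M)\rfloor\ge1$. Since $M\ge\max\{12,2\sqrt d\log T\}$,

$$2\sqrt d\,(12M)^{2L}\log T\le M^{4L+1}\le B.$$

Also $kL\le d\log B\le\sqrt T$. Theorem 6.2 gives

$$\mathcal R_M+1\ge\frac{kL}{16}\log\lfloor\sqrt T\rfloor=\Omega\Big(d\,\frac{\log B\log T}{\log M}\Big).$$

Averaging the three lower bounds completes the proof. ∎

## F Technical Tools

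**Lemma F.1** (Prékopa, 1973). *If $G(c,w)$ is an integrable log-concave function, then $c\mapsto\int G(c,w)\,dw$ is log-concave. In particular, a nonzero linear functional of a random vector with a log-concave density has a log-concave density.*

**Lemma F.2** (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). *If a real random variable $\zeta$ has a log-concave density and standard deviation $s$, then its density is at most $1/s$, and $\Pr(\zeta\ge\mathbb E\zeta)\ge1/e$.*
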